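# Scaled Boundary Sets: Instance Retraction in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-sided instance-based boundary sets of Smirnov, Sprinkhuizen-Kuyper and van den Herik retract an instance in time linear in the training data, under four assumptions on the concept language. We replace three of these assumptions by a single weaker one, a *scale of width K*, and introduce scaled boundary sets. This representation is deterministic and has linear size. With N negative instances, it adds, retracts and classifies an instance in worst-case time O(K²N^{1−1/K}), apart from logarithmic terms and the cost of encoding the instance. It detects collapse in constant time. Two unconditional lower bounds complement the result. The exponent is optimal for non-adaptive retraction, and no comparable speed-up is possible with boundary-set generation and cover tests alone.

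## 1 Introduction

A version space is the set of descriptions that agree with the training data [2]. A representation of it has to support four operations:

- *addition* of a training instance;
- *retraction* of a training instance;
- the *collapse test*, which asks whether the version space is empty;
- *classification* of an instance by a unanimous vote of the descriptions.

Smirnov, Sprinkhuizen-Kuyper and van den Herik [1] designed instance-based maximal boundary sets (IBMBS) to make retraction cheap. Their main result is that the IBMBS support all four operations in polynomial time under four assumptions. The language must be admissible, the maximal boundary set of each single negative instance must be finite (of size at most Γ, say), and two properties called G and IP must hold.

This result has two limitations. Retracting one positive instance, or classifying one instance, takes a pass over all the training data. Moreover, as we shall prove, the four assumptions together force the language to be finite.

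This paper asks whether that pass can be avoided, and whether this can be done for more languages. We answer both questions with *scaled boundary sets* (SBS). They need only closure under intersection and a scale of width K. Every language treated in [1] has a scale with K = max(Γ,2). Some have much narrower scales, and many languages outside the scope of [1] have scales too. For fixed K, the dependence of the slowest operation on the data drops from |I⁺|+|I⁻| to |I⁻|^{1−1/K} plus a squared logarithm.

Section 2 fixes the notions used. Section 3 defines the SBS and proves them correct, and section 4 gives their algorithms. Section 5 contains the complexity analysis and the lower bounds. Section 6 states the improved usefulness theorem, and section 7 its dual. Related work is discussed in section 8, and section 9 concludes.

## 2 Formalisation

Subsection 2.1 recalls version spaces and fixes the cost model. Subsection 2.2 lists the assumptions of [1].

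### 2.1 Version Spaces

Let I be the universe of instances and Lc the concept language. As in [1], different descriptions denote different concepts. We therefore identify a description with the set of instances it covers.

**Definition 1 (Version Space).** For finite training sets I⁺ and I⁻,

$$VS(I^+,I^-)=\{c\in Lc \mid I^+\subseteq c,\ I^-\cap c=\emptyset\}.$$

The set of its maximal elements is denoted by G(I⁺,I⁻).

Following [1], we test for collapse only when I⁻ ≠ ∅, and classify only when the version space is nonempty as well. The class of an instance is "+" if every description in the version space covers it, "−" if none does, and "?" otherwise.

Costs refer to a random-access machine with words of logarithmic length. An instance, a description, or a point of a scale (section 3) counts as one unit of space. Allocating or releasing an uninitialised array takes constant time. An instance to be retracted is given by a pointer to its record.

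### 2.2 Assumptions on Concept Languages

**Definition 2.** The four assumptions of [1] are the following.

- **(A)** *Admissibility.* In each nonempty subset of Lc, every element lies above a minimal element and below a maximal element of that subset.
- **(F)** Each set G(∅,{i}) is finite. In complexity bounds, Γ is the largest size of such a set.
- **(G)** If g ∈ G(∅,{n}) and i ∉ g, then g ∈ G(∅,{i}).
- **(IP)** The intersection of any nonempty family of descriptions is a description.

We call Lc *intersection-closed* if the intersection of any two descriptions is a description. This is implied by (IP).

## 3 Scaled Boundary Sets

Subsection 3.1 introduces scales and compares them with the assumptions above. Subsection 3.2 defines the representation and proves its correctness. Subsection 3.3 describes its main component.

### 3.1 Scales

A scale places descriptions on a line so that those excluding any one instance form a simple set.

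**Definition 3 (Scale).** Let X be a dense linear order without endpoints. A *scale* of Lc is a family (g_x)_{x∈X} of members of Lc ∪ {I} with the following property: whenever c ∈ Lc and i ∉ c, some x satisfies c ⊆ g_x and i ∉ g_x. The *exclusion set* of an instance i is

$$E(i)=\{x\in X\mid i\notin g_x\}.$$

The scale has *width* K if each instance i has *breakpoints* x₁ ≤ … ≤ x_K such that membership in E(i) is constant on each gap (x_j,x_{j+1}), 0 ≤ j ≤ K. Here x₀ = −∞ and x_{K+1} = +∞.

The *code* of i lists its breakpoints and the membership bits of the breakpoints and gaps. An empty gap has bit 0. Since breakpoints may be repeated, we always take K ≥ 2.

**Notation 4.** The time to compute a code is t_e. The time to compare two points of X is t_c ≥ 1.

The SBS use the language only through these two operations. The next theorem shows that the assumptions of [1] provide both.

**Theorem 5.** *If (A), (F) and (G) hold, then Lc has a scale of width max(Γ,2). A code is obtained by generating and sorting G(∅,{i}), and t_c is the time to compare two descriptions as strings.*

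*Proof.* Let X be the dyadic rationals in (0,1). If g belongs to some set G(∅,{n}) and is written as the binary string s, put g_x = g at the point x with binary expansion 0.s1. Put g_x = I at all other points.

By (A), a description that excludes i lies below a member of G(∅,{i}). Hence the family is a scale. By (G), E(i) consists exactly of the points of the members of G(∅,{i}). These points serve as breakpoints, and all gap bits are 0. □

*Example 1.* Scales also exist when (A), (F) or (G) fails.

(a) Take conjunctions of tests a_j = v on d nominal attributes with a countable domain D, together with the empty concept. Place the tests at distinct points of X, and the empty concept everywhere else. Then E(i) is X minus d points, so the width is d. In contrast, Γ = d(|D|−1), and (F) fails if D is infinite.

(b) Take conjunctions of tests a_j ≥ θ and a_j ≤ θ on ℚ^d. Order X = {1,…,2d}×ℚ lexicographically, and place these tests at (2j−1,θ) and (2j,θ), respectively. Then E(i) is a union of d open intervals, so the width is 2d. This language is not admissible.

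(c) Let the instances be vectors of natural numbers with arbitrarily many coordinates, at most s of them nonzero. Take conjunctions of tests a_j ≤ θ with θ ≥ 0. Place each test at (j,θ) ∈ ℕ×ℚ, and place I elsewhere. The width is 2s. Property (G) fails: the test a₁ ≤ 0 is maximal among those excluding an instance with a₁ = 1, but not among those excluding an instance with a₁ = 2. □

In fact, no infinite language satisfies all the assumptions of [1].

**Theorem 6.** *If (A), (F) and (IP) hold, then Lc is finite.*

*Proof.* Write [a,b] = {c ∈ Lc | a ⊆ c ⊆ b}, and suppose that Lc is infinite. By (IP), Lc has a least element. So by (A) there is a maximal a ∈ Lc with [a,I] infinite. By (A) again, there is a minimal b ∈ Lc ∪ {I} with [a,b] infinite. Choose i ∈ b∖a.

If some members of [a,b] cover i, their intersection is a description strictly above a. By the choice of a, there are only finitely many such members. Every other member lies in [a,b∩g] for one of the finitely many g ∈ G(∅,{i}). Each b∩g is a description strictly below b, so these sets are finite too. Hence [a,b] is finite, a contradiction. □

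### 3.2 Definition and Correctness

From now until the end of subsection 5.1, Lc is intersection-closed and has a scale of width K.

**Definition 7 (Free Points, Forced Instances).** Put

$$cnt(x)=|\{p\in I^+\mid x\in E(p)\}|.$$

A point x is *free* if cnt(x) = 0. An instance i is *forced* if E(i) contains no free point. For a nonempty interval v of X, μ(v) denotes the minimum of cnt on v.

For the scale of theorem 5, the free points of E(n) correspond to the members of G(I⁺,{n}). The IBMBS store these sets explicitly, and one retraction may alter all of them. The next theorem shows that it suffices to know whether one of them is empty.

**Theorem 8 (Correctness).** *Let I⁻ ≠ ∅.*

1. *A description c is in VS(I⁺,I⁻) if and only if I⁺ ⊆ c and, for every n ∈ I⁻, some free x ∈ E(n) satisfies c ⊆ g_x.*
2. *VS(I⁺,I⁻) is empty if and only if some n ∈ I⁻ is forced.*
3. *If VS(I⁺,I⁻) is nonempty, all its descriptions cover i if and only if i is forced.*

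*Proof.* (1) Let c be in the version space and let n ∈ I⁻. Definition 3 gives x ∈ E(n) with c ⊆ g_x. Then I⁺ ⊆ g_x, so x is free. Conversely, c ⊆ g_x and x ∈ E(n) imply n ∉ c.

(2) If the version space is nonempty, then by (1) no negative instance is forced. Conversely, choose a free point x_n ∈ E(n) for every n ∈ I⁻. Each g_{x_n} excludes n, so it differs from I and belongs to Lc. The intersection of these finitely many descriptions is in the version space.

(3) All the descriptions cover i exactly when VS(I⁺,I⁻∪{i}) is empty. Now apply (2). □

**Definition 9 (Scaled Boundary Sets).** The SBS consist of the training instances with their codes, a *count tree*, and a collection of *blocks*.

The count tree is a balanced search tree on the breakpoints of the positive instances, with their multiplicities. At a key y it stores two jumps of cnt: from the left of y to y, and from y to the right of y. The leftmost value of cnt is stored separately. Each subtree stores the sum and the least prefix sum of its jumps. Changing a jump, or finding μ(v) for an interval v, thus visits logarithmically many tree nodes. Since X is dense, the value between two consecutive keys is attained at some point.

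A block is built for a fixed list of m instances, its *members*. Each member is *on* or *off*. The block *reports* how many of its on members are forced. Every instance in I⁻ is on in exactly one block, and all other members are off.

### 3.3 Blocks

The distinct breakpoints of the members, and the open intervals they delimit, partition X into at most 2Km+1 *slots*. Each member keeps the slot numbers of its breakpoints. Its exclusion set is a union of at most 2K+1 runs of consecutive slots.

Put ρ = m^{1/K}. A block is *small* if ρ < 22K. A small block stores μ(s) for every slot s, a flag for each on member saying whether it is forced, and the number of such flags that are set.

The other blocks are *large*. For a large block, let h be the largest power of two not exceeding Kρ/22, and put β = ⌈2Km/h⌉. Note that h ≥ 4.

Sort the Km breakpoints with repetitions. The points at positions β, 2β, …, (h/2−1)β, as far as these positions exist, are *splitters*. Each splitter is a one-point *bucket*, and the open intervals delimited by the splitters are the remaining buckets. There are fewer than h buckets. An open bucket contains at most β entries of the sorted list, and hence at most 2β+1 slots.

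The buckets are the *nodes* of level 0. The nodes of level ℓ+1 are obtained by joining those of level ℓ in consecutive pairs, the last one possibly staying alone. Level ℓ has at most h/2^ℓ nodes, and level L = log₂h has the single node X.

A member n *attains* a node v if some x ∈ E(n)∩v has cnt(x) = μ(v). This relation is unaffected when a constant is added to cnt on all of v.

**Definition 10 (Signature).** The signature σ_ℓ(n) of a member n at level ℓ consists of:

- the nodes u₁ ≤ … ≤ u_K of level ℓ that contain its breakpoints;
- K bits telling whether n attains u₁,…,u_K;
- the K+1 gap bits of its code.

We say that the signature *mentions* u₁,…,u_K.

A large block stores:

- μ(v) for every node v;
- the *excess* μ(s)−μ(v) of every slot s over its bucket v;
- σ₀(n) for every on member n;
- for each level ℓ, a table T_ℓ, where T_ℓ[σ] is the number of on members with signature σ.

A member is unforced exactly when μ(X) = 0 and it attains X. The report is therefore determined by μ(X), the number of on members, and the number of those that attain X. These two numbers are adjusted whenever T_L changes.

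The following lemma allows all the members with the same signature to be treated at once.

**Lemma 11.** *Given the values of μ on the nodes, σ_{ℓ+1}(n) is a function f_ℓ of σ_ℓ(n), computable in time O(K).*

*Proof.* The signature σ_ℓ(n) determines, for every node v of level ℓ, whether n attains v. If v is mentioned, the answer is recorded. Otherwise v lies inside gap number j, where j counts the entries of u₁,…,u_K to the left of v. Then v is contained in E(n) or disjoint from it, and the gap bit is the answer.

Now n attains a node w of level ℓ+1 exactly when it attains a child v of w with μ(v) = μ(w). One scan of u₁,…,u_K therefore yields their parents and the new attainment bits. The gap bits stay the same. □

## 4 Algorithms of the SBS

Subsection 4.1 treats positive instances, and subsection 4.2 negative instances. Subsection 4.3 treats collapse and classification.

### 4.1 Addition and Retraction of Positive Instances

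A *step at y* changes cnt by one constant to the left of y, by a second constant at y, and by a third to the right of y. The indicator function of E(p) is a sum of at most K steps, one at each distinct breakpoint of p. Adding p applies these steps, and retracting p applies their negatives. Between steps cnt may take negative values, but μ and the signatures remain well defined.

Each step is applied first to the count tree and then to every large block, by the following algorithm.

> **Step Algorithm** (step at y)
>
> 1. Find the slot s and the nodes v₀ ⊆ … ⊆ v_L that contain y.
> 2. Add the appropriate constant to μ(v) for each node v not containing y. Read μ(s) and μ(v₀) from the count tree. Compute μ(v₁),…,μ(v_L) as minima over children. Revise the excesses of the slots in v₀.
> 3. If v₀ is an open bucket, form prefix counts of its slots of excess zero. Use them to decide, for each on member with a breakpoint in v₀, whether it attains v₀. Revise σ₀ and T₀ accordingly.
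> 4. For ℓ = 0,…,L−1:
>    - set to zero the entries of T_{ℓ+1} that mention v_{ℓ+1};
>    - for each σ that mentions a child of v_{ℓ+1} and has T_ℓ[σ] > 0, add T_ℓ[σ] to T_{ℓ+1}[f_ℓ(σ)].

**Lemma 12.** *The step algorithm restores all the stored values of a large block.*

*Proof.* On each slot or node not containing y, cnt changes by a known constant. So line 2 computes the minima and the excesses in v₀ correctly, and the excesses in the other buckets do not change. For the same reason, σ_ℓ(n) can change only if n has a breakpoint in v_ℓ, and then only in the bits for v_ℓ.

If v₀ = {y}, then n attains v₀ exactly when y ∈ E(n), so no signature of level 0 changes. Otherwise n attains v₀ exactly when E(n) contains a slot of v₀ with excess zero. Hence T₀ is correct after line 3.

Suppose that T_ℓ is correct. The entries of T_{ℓ+1} that do not mention v_{ℓ+1} count members whose signatures at that level have not changed. The other entries count the members with a breakpoint in v_{ℓ+1}. These are exactly the members whose signature at level ℓ mentions a child of v_{ℓ+1}. By lemma 11, line 4 counts each of them under its new signature. □

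Small blocks are revised once, after the last step. The at most K slots that contain a breakpoint of p are read from the count tree. Every other slot changes by a known constant. Prefix counts of the slots with μ = 0 then give all the flags.

### 4.2 Addition and Retraction of Negative Instances

**Switching members.** To switch a member n on in a large block, we compute σ₀(n) from the count tree. The parts of E(n) in the buckets that contain its breakpoints form O(K) intervals in total, so O(K) minimum queries suffice. We then apply lemma 11 repeatedly and increment one entry in each table. To switch n off, we start from the stored σ₀(n) and decrement instead. In a small block, O(K) minimum queries give the flag of n.

**Building a block.** Construction has two phases, during which all members are off. The first phase sorts the breakpoints, lays out the slots and nodes, and clears the tables. It does not depend on cnt. The second phase uses the count tree to fill in the node minima, level by level from the bottom, and then the slot values.

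Positive updates may interrupt the construction. During the second phase they revise only the values already filled in. This is possible because the revision of a value needs only the count tree, that value itself, and values filled in before it.

It remains to manage the blocks as I⁻ changes. We adapt the logarithmic method and global rebuilding [3,4].

**Systems.** A *system* numbers the instances inserted into it 1, 2, 3, … and keeps their codes in an array. For all a,k ≥ 0, insertion number (a+1)2^k starts a block of *rank* k for the instances numbered a2^k+1,…,(a+1)2^k.

A block of rank 0 is built immediately, and its member is switched on. For k ≥ 1, the following work is spread evenly over the next 2^k insertions.

1. Build the block.
2. Visit its members. If a member is on in a lower-rank block of this system, switch it off there and on here.
3. Release the two blocks of rank k−1 for the two halves of the list.

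These two blocks finished their own work earlier. They have no on members when they are released, since members move only to higher ranks. A block of rank k started at insertion (a+1)2^k is released by insertion (a+4)2^k. So at most four blocks of each rank exist at any time.

**Epochs.** We keep an old and a new system. At the start of an epoch, all N₀ negative instances are in the old system and the new one is empty. The epoch lasts for ⌊N₀/2⌋+1 negative updates.

An addition inserts the instance into the new system. A retraction switches the instance off and removes it from I⁻. After either update, up to two instances still on in the old system are switched off there and inserted into the new one. A linked list supplies these instances. At the end of the epoch the old system has no on members. It is released, and the new system becomes the old one.

The new system receives at most 3N₀/2+1 insertions, so its array can be allocated in advance. During this epoch and the next, |I⁻| ≥ N₀/4−2. Thus we have the following invariant.

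**Lemma 13.** *At any time there are O(1) blocks of each size 2^k, and every block and system has O(|I⁻|+1) members.*

### 4.3 Version-Space Collapse and Instance Classification

After each update we add up the reports of the built blocks and store the sum. By theorem 8(2), the version space has collapsed exactly when this sum is positive.

To classify i, we first decide by O(K) minimum queries whether i is forced. If so, the answer is "+" by theorem 8(3). Otherwise we add i as a positive instance, test for collapse, and retract i again. A collapse means that no description in the version space covers i, and the answer is "−". In the remaining case the answer is "?".

## 5 Analysis

Subsection 5.1 bounds the cost of the algorithms. Subsection 5.2 proves the two lower bounds.

### 5.1 The Worst-Case Complexity Analysis

**Notation 14.** We write N = |I⁻|, λ = log₂(K(|I⁺|+N+2)), τ = t_cλ, and

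$$\Phi=\min\{KN,\ K^2N^{1-1/K}\},\qquad \Delta=K\,t_c\,\lambda^2 .$$

An operation on the count tree takes time O(τ). By lemma 13, so does a binary search in a block.

We first count signatures. The value of h was chosen to absorb every factor that is exponential in K.

**Lemma 15.** *The tables of a large block have at most 4m entries in total. If one node is chosen on each level, then O(m/ρ) entries in total mention a chosen node.*

*Proof.* A level with H nodes has

$$s(H)=2^{2K+1}\binom{H+K-1}{K}$$

possible signatures. Of these,

$$s'(H)=2^{2K+1}\binom{H+K-2}{K-1}=\frac{K\,s(H)}{H+K-1}$$

mention a given node. We have h+K ≤ Kρ/11 ≤ Kρ/(4e) and h > Kρ/44. Therefore

$$s(h)\le 2\left(\frac{4e(h+K)}{K}\right)^K\le 2\rho^K=2m,\qquad s'(h)\le \frac{2mK}{h}\le \frac{88m}{\rho}.$$

For j ≥ 1, there are at least twice as many multisets of size j on 2H elements as on H elements. As K ≥ 2, both s and s′ at least halve when H is halved. Summing over H = h, h/2, …, 1 proves the lemma. □

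The tables are plain arrays. With the nodes of a level numbered from 0, a sorted tuple has the index $\sum_{j=1}^K\binom{u_j+j-1}{j}$, to which the 2K+1 bits are appended. The O(hK) = O(Km) binomial coefficients needed are tabulated when the block is built. Addressing an entry thus takes time O(K). The signatures that mention a node are listed in time O(K) each, by inserting that node into every sorted (K−1)-tuple and running through the bits.

**Lemma 16.** *A block with m members has size O(Km). It can be built in O(m) pieces of time O(Kτ) each. Switching a member takes time O(Kτ). A positive update takes time*

$$O(K\tau+\min\{Km,\ K^2m^{1-1/K}\}).$$

*Proof.* The size follows from lemma 15. Construction consists of a merge sort of Km points, O(Km) minimum queries and O(Km) further operations. Switching uses O(K) minimum queries and O(λ) applications of lemma 11.

In a small block, a positive update takes time O(Kτ+Km), and Km < 22K²m/ρ.

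In a large block, consider one step. Lines 1 and 2 take time O(τ+h+β), and line 3 takes O(Kβ). By lemma 15, line 4 takes O(Km/ρ). Here β = O(m/ρ), and h ≤ Kρ ≤ Km/ρ because m ≥ ρ². So the at most K steps take time O(Kτ+K²m/ρ). Finally, K²m/ρ ≤ Km in a large block. □

**Theorem 17.** *The SBS have the deterministic worst-case complexities in the last column of table 1. The implied constants do not depend on K or on the language.*

**Table 1.** Worst-case complexities, up to constant factors. Here t_g is the time to generate G(∅,{i}), and t_m is the time of a cover test.

| | IBMBS [1] | SBS |
|---|---|---|
| Space | \|I⁺\| + ΓN | K(\|I⁺\|+N+1) |
| Addition, positive | ΓN t_m | t_e + Φ + Δ |
| Addition, negative | t_g + Γ\|I⁺\| t_m | t_e + Δ |
| Retraction, positive | t_g + Γ(\|I⁺\|+N) t_m | Φ + Δ |
| Retraction, negative | 1 | Δ |
| Collapse | N | 1 |
| Classification | t_g + Γ(\|I⁺\|+N) t_m | t_e + Φ + Δ |

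*Proof.* By lemma 13 there are O(λ) blocks, and their sizes m sum to O(N+1). The values m^{1−1/K} sum to O((N+1)^{1−1/K}), since they grow by a factor of at least √2 from one rank to the next. Lemma 16 now gives the space bound and the bounds for positive updates.

A negative update makes at most three insertions into a system. Each insertion performs O(1) pieces of work for each of O(λ) ranks, which takes time O(Kτλ) = O(Δ). Releasing a system and summing the reports take time O(λ).

The collapse test reads one stored number. Classification costs one encoding, O(K) minimum queries and at most two positive updates. □

### 5.2 Lower Bounds

The first bound concerns the exponent. We use a version of non-adaptivity in the spirit of [5].

Fix the state of a representation after its training instances have been added. Consider all sequences of positive retractions and collapse tests that start from this state. We say that the state has *footprint* (U,Q) if:

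- for each positive instance p, the retraction of p always stays within one set of at most U memory words;
- the collapse test always stays within one set of at most Q memory words.

These sets may depend arbitrarily on the training data.

**Theorem 18.** *Fix K ≥ 2. There are languages satisfying (A), (F), (G) and (IP) with Γ = K on which every deterministic representation has, for arbitrarily large N, a state with N negative instances whose footprint satisfies*

$$U=\Omega(N^{1-1/K}/\log N)\quad\text{or}\quad Q=\Omega(N/\log N).$$

*On the same training sets, the SBS have U = O(N^{1−1/K}) and Q = O(1).*

*Proof.* Let V = {1,…,K}×{1,…,q}. The instances are the nonempty subsets of V with at most K elements. The descriptions are c_F = {i | i∩F = ∅} for F ⊆ V. This language is finite and satisfies (IP). Also G(∅,{i}) = {c_{{v}} | v ∈ i}, which gives (G) and Γ = K.

Take all the singletons as positive instances. For a set A ⊆ {1,…,q}^K with |A| ≥ q^K/2, take {(1,a₁),…,(K,a_K)} as a negative instance for each a ∈ A. Then N = Θ(q^K).

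Given any tuple a, retract all positive instances except the K singletons {(j,a_j)}. The version space is then empty exactly when a ∈ A. Hence A is determined by the pointers to the positive instances and by the addresses and initial contents of at most KqU+Q words. There are at least 2^{q^K−1} choices of A. For one of them, (KqU+Q) log q = Ω(q^K), which proves the lower bound.

In the SBS, the whole count tree and the records of the positive instances occupy O(q) = O(N^{1−1/K}) words. In a large block, a step at y touches only the search path to y, the node minima, the slots and members of v₀ (the latter only if v₀ is open), and the table entries that mention some v_ℓ or its sibling. These locations do not depend on cnt. Their number is bounded as in lemma 16. For fixed K, the small blocks have constant total size. □

We make no optimality claim for unrestricted representations. The training sets in this proof encode the OuMv_K problem of Jin and Xu [6], so a smaller exponent would also give a polynomial speed-up for that problem.

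The second bound shows that some knowledge of the structure of the language is needed. Call a representation *generic* if it accesses the language only by generating sets G(∅,{i}) and by making cover tests on the generated descriptions.

**Theorem 19.** *Let N ≤ S ≤ N²/61. Consider a deterministic generic representation that is correct for all finite languages with (IP) and Γ = 1. Suppose that it occupies at most S bits after N positive and N+1 negative instances have been added. Then, for some language, some sequence of at most 2N retractions followed by one collapse test makes Ω(N³/S) cover tests.*

*Proof.* Given a Boolean N×N matrix Y, take positive instances p₁,…,p_N and negative instances n₀,…,n_N. Define the following descriptions:

- g₀ excludes only n₀;
- g_j, for j ≥ 1, excludes n_j and those p_k with Y_{jk} = 1;
- h_k excludes only p_k.

The language consists of all their intersections. Then G(∅,{n_j}) = {g_j} and G(∅,{p_k}) = {h_k}. The names of these descriptions do not depend on Y. So Y is visible only through cover tests, and each test reveals at most one entry.

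*The matrices.* Put r = ⌈20(S+2)/N⌉, b = ⌊N/r⌋ and D = Nr. Then r ≤ 61S/N ≤ N and S+2 ≤ D/20. Choose disjoint groups B₁,…,B_r of b columns each. The *cell* (j,t) is the part of row j in B_t.

Let x mark one position in each cell, and let z ∈ {0,1}^D. The matrix Y(x,z) has the entry z_{jt} at the marked position of cell (j,t), and zeros elsewhere.

For T ⊆ {1,…,N}, *run (t,T)* retracts the positive instances outside B_t and the instances n_j with j ≥ 1 and j ∉ T. It then tests for collapse. The version space is nonempty exactly when

$$T\subseteq T_t(z):=\{j\mid z_{jt}=0\}.$$

Put ε = 1/(80e), and suppose that every run makes at most εNb cover tests. We shall derive a contradiction. This proves the theorem, since Nb ≥ N²/(2r) ≥ N³/(122S).

*Few marked positions are tested.* Fix z and an arbitrary memory string w, and choose x uniformly at random. Execute each of the r runs (t,T_t(z)) from the state w on Y(x,z), allowing it at most εNb tests. Call a cell *hit* if its marked position is tested. There are at most εDb tests in all.

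Call a test *early* if it tests a new position in a cell that has not yet been hit and has fewer than b/2 tested positions. Given all previous hits and misses, the mark of that cell is uniform on its untested positions. So an early test hits with conditional probability at most 2/b. With κ = ⌈D/20⌉, the probability of at least κ early hits is at most

$$\binom{\lfloor\varepsilon Db\rfloor}{\kappa}\left(\frac2b\right)^{\kappa}\le\left(\frac{2e\varepsilon D}{\kappa}\right)^{\kappa}\le 2^{-\kappa}\le 2^{-S-2}.$$

Every other hit cell receives at least b/2 tests, so there are at most 2εD ≤ D/20 such cells.

There are fewer than 2^{S+1} memory strings. Thus, for each z, with probability at least 1/2 no string w leads to more than D/10 hit cells. This includes the string actually stored for Y(x,z). By averaging, we can fix x so that at least 2^{D−1} vectors z lead to at most D/10 hit cells from their actual memory strings.

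*Encoding.* Each such z is determined by its memory string, its set of hit cells, and its values on those cells. To see this, simulate every run (t,T), abandoning it if it tests the marked position of a cell outside the given set. All other tests can be answered correctly, so every completed simulation gives the true answer. The run (t,T_t(z)) is completed. Hence T_t(z) is the union of the sets T whose simulation ends with the answer "nonempty".

The binary entropy of 1/10 is less than 0.47. So the number of encodings is at most

$$2^{S+1}\cdot 2^{0.47D}\cdot 2^{0.1D}<2^{D-1},$$

a contradiction. □

For a representation of linear size, S = O(N log N). Then some retraction needs Ω(N/log N) cover tests, or the collapse test needs Ω(N²/log N).

## 6 Usefulness of the SBS

In [1] a representation is called *useful* if it is compact, finite and efficiently computable, and if its four algorithms run in polynomial time. Theorems 5, 8 and 17 give the following strengthening of the main result of [1].

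**Theorem 20.** *For finite training sets, the SBS are a useful representation for every intersection-closed language with a scale of width K. They have size O(K(|I⁺|+|I⁻|+1)) and test for collapse in constant time. Every other operation takes worst-case time*

$$O\big(t_e+\min\{K|I^-|,\ K^2|I^-|^{1-1/K}\}+K\,t_c\,\lambda^2\big).$$

*Under the assumptions of [1], this holds with K = max(Γ,2) and t_e = O(t_g + K t_c log K).*

The gain is polynomial for every fixed K. More generally, the term KN is divided by N^{1/K}/K whenever that ratio exceeds one. When N ≤ K^K this term does not improve, but the linear dependence on |I⁺| still disappears.

There are two costs. A positive instance has to be encoded and takes O(K) space. Also, retracting a negative instance takes time O(Δ) rather than O(1).

If no narrow scale is available, property (G) can still be removed by a simple use of counters.

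**Proposition 21.** *Under (A), (F) and (IP) alone, all the bounds in the IBMBS column of table 1 can be attained, with collapse tested in constant time.*

*Proof.* For each n ∈ I⁻, keep the whole set G(∅,{n}). With each of its members, keep the number of positive instances that it excludes. Also keep the number of zero counters of each n, and the number of negative instances that have no zero counter.

A positive update changes these numbers using at most ΓN cover tests. A negative addition uses one generation and at most Γ|I⁺| cover tests. A negative retraction unlinks one record and adjusts the total.

By (A), VS(I⁺,{n}) is nonempty exactly when n has a zero counter. By (IP), VS(I⁺,I⁻) is nonempty exactly when this holds for every n ∈ I⁻. To classify an instance, add it tentatively with each label and test for collapse. □

For Γ = 1, theorem 19 shows that no deterministic generic representation of linear size improves the worst-case operation time of proposition 21 by more than a logarithmic factor.

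## 7 The Dual Representation

Complementing all descriptions exchanges positive with negative instances, and intersection with union. Hence theorem 20 also holds for union-closed languages whose complements have a scale of width K, with the roles of I⁺ and I⁻ exchanged. This improves the instance-based minimal boundary sets of [1] in the same way.

## 8 Comparison with Relevant Work

Hirsh [7] keeps the minimal boundary set together with a list of the negative instances. Hirsh, Mishra and Pitt [8] reduce the version-space operations to the consistency problem on the stored data. Adaptable boundary sets [9] interpolate between classical and instance-based boundary sets. We know of no earlier version-space representation for the languages of [1] in which all four operations take sublinear time.

Retraction is now also studied as machine unlearning. Ghazi et al. [10] give schemes for intersection-closed and other classes. Cherapanamjeri et al. [11] study realisability testing, which is the collapse test, and note the idea of keeping one error counter per hypothesis. Proposition 21 applies that idea to the boundary sets of single instances. Both papers bound the memory needed to serve a deletion request, whereas we bound the time per operation in an arbitrary sequence.

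The exponent 1−1/K is familiar from data structures. Yıldız, Hershberger and Suri [12] maintain the number of points covered by a union of boxes in dimension d. For m points, a box update takes time O(m^{1−1/d}) plus a polylogarithmic term. Heavy-light partitioning gives related bounds for join queries [13,14]. For the scale of theorem 5 and fixed K, the collapse test is such a join query, and the exponent can be reached by those methods. We do not claim it as new for that query.

Those works treat the dimension or the query as fixed. The signatures of section 3 handle negative instances that are unions of *intervals*, all of which must be covered completely. They also give deterministic worst-case bounds in linear space with only a quadratic dependence on K. A polynomial dependence on K is needed for usefulness in the sense of [1].

The proof of theorem 19 borrows its block-sparse matrices and the use of an encoding argument from Chakraborty, Kamma and Larsen [15]. With t probes and S bits of side information, they prove tS = Ω(N³) for Boolean matrix-vector products. For the one-bit product uᵀYv over the Boolean semiring, they obtain tS = Ω(N²) and t = Ω(N/log N). A collapse test returns only this one bit. Our proof gives tS = Ω(N³) for it in the deterministic case.

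## 9 Conclusion

A version space can be revised after a retraction without a pass over the training data. Scaled boundary sets achieve this for every language covered by one-sided instance-based boundary sets with bounded Γ. They also cover languages that are not admissible, have infinite boundary sets, or lack property G. Their exponent 1−1/K is optimal for non-adaptive retraction. This paper does not determine the best exponent for unrestricted representations.
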